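# When Descent-Ascent Cannot Beat Doing Nothing: Sharp Criteria for Arbitrary Data and Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Descent-ascent (DA) unlearning can leave a model farther from the retrained oracle than where it began. Mavrothalassitis et al. proved this for individual coordinates of a linear classifier on data made of orthogonal one- or two-dimensional blocks. We prove it for the whole model, on arbitrary data and for networks of any depth, even when the step sizes and the stopping time are chosen with knowledge of the oracle. For a general forget set, the outcome is decided, up to an explicit margin, by whether the forget gradient lies in a ball determined by the retain gradient. For a large random forget set and a nondegenerate network, every iterate of every DA run is worse than the pretrained model with probability at least $1/2-o(1)$. The constant $1/2$ is exact for smooth networks. This result needs neither convexity nor an invertible Hessian, and it holds for all weight decays outside a set of arbitrarily small measure. For convex models we give matching upper and lower bounds on the best possible progress of DA. They identify the gradient noise scale as the number of random samples that it can forget.

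## 1 Introduction

Machine unlearning asks for a cheap way to turn a model trained on a dataset $\mathcal D$ into one that resembles a model trained without a forget set $\mathcal F$ [1]. The retrained model, called the oracle, sees only the retain set $\mathcal R=\mathcal D\setminus\mathcal F$. A common recipe descends on the retain loss, ascends on the forget loss and stops early [2].

Mavrothalassitis, Puigdemont, Levi and Cevher [3] showed that this recipe can backfire. Their divergence result [3, Lemma 3] concerns a ridge-regularized linear classifier with exponential loss, whose samples lie on coordinate axes. When the share of an axis in the forget set falls in a certain interval, the DA solution and the oracle lie on opposite sides of the pretrained weight on that axis. They also give sufficient conditions for a block of two correlated directions. They leave open the case of multi-layer networks, and the question of which correlations do the damage.

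A further gap is that harm on one axis can be offset on another. In fact, their interval condition cannot hold on all axes unless the pretrained model already equals the oracle (Section 5.3). To conclude that DA is worse than doing nothing, one needs a statement about the whole model at every stopping time.

Our contributions are the following.

1. For random forget sets in smooth or ReLU networks of any depth, DA is harmful at all iterates and for all admissible step sizes with probability at least $1/2-o(1)$. For smooth networks the constant cannot be improved (Theorem 1).
2. For random forget sets in convex models, we determine the best achievable progress, up to condition-number and moment factors, for every ascent weight and every forget fraction up to one half (Theorem 2).
3. For arbitrary forget sets and smooth models, we give a criterion for harm at all iterates. It is necessary and sufficient up to a margin, which vanishes with the forget fraction when the oracles agree on the forget loss. In one dimension it is exactly the interval of [3] (Theorem 3 and Corollary 1).
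4. For convex models on arbitrary data, the same criterion determines how much DA can gain, and we extend it to distances in parameter space (Theorem 4).

**Notation:** The dataset has $n$ samples with continuous losses $\ell_i:\mathbb R^d\to[0,\infty)$, and $\ell_S$ is the average loss on a set $S$. We write $m=|\mathcal F|$, $p=m/n$ and $x_+=\max(x,0)$. Vector norms are Euclidean and matrix norms are spectral. The closed ball with centre $w$ and radius $r$ is $B(w,r)$.

## 2 Related Work

**Failures of ascent.** The closest work is [3]. Zhao et al. [4] compute the gap between stationary points of ascent objectives and the oracle. Their formulas are exact for linear regression, and for nonlinear models they are local approximations under positive definite curvature. Dolgova and Stich [5] study collateral forgetting in linear and logistic models, and Dolgova et al. [6] follow ascent dynamics in a model of feature learning. Chen et al. [7] show that the inner product of the forget and retain gradients governs a linearized one-step trade-off between the two losses. Chang and Khanna [8] analyse linear stability. Other obstructions come from the order of training [9] and from having no access to the retain set [10]. Our question is whether any point on any DA trajectory improves on the starting point.

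**Successes of ascent.** Melamed et al. [11] prove that one suitably scaled ascent step unlearns nearly orthogonal data in linear models and two-layer networks. Van Waerebeke et al. [12] use stationarity of the pretrained model to express the retain gradient through the forget gradient, and build a certified method on this. We use the same standard identity in (4).

**Borrowed tools.** The quantity $m_*$ below is the simple gradient noise scale of McCandlish et al. [13], computed here for the unregularized losses. It is closely related to gradient diversity [14]. Lemma 2 uses monotonicity in a parameter to obtain regularity for most of its values. This idea is Struwe's monotonicity trick [15], made quantitative by the covering argument behind the Hardy–Littlewood maximal inequality.

## 3 Descent-Ascent with Perfect Hindsight

For a weight decay $\lambda>0$ and an ascent weight $\gamma>0$, let $\Omega(w)=\frac\lambda2\|w\|^2$ and

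$$
\mathcal L_{\mathcal D}=\ell_{\mathcal D}+\Omega,\qquad 
\mathcal L_{\mathcal R}=\ell_{\mathcal R}+\Omega,\qquad 
\mathcal L_{\rm DA}=\mathcal L_{\mathcal R}-\gamma\,\ell_{\mathcal F}. \tag{1}
$$

The objectives of [3] are the case $\gamma=1$. The pretrained model $w^{\mathcal D}$ is a global minimizer of $\mathcal L_{\mathcal D}$, and an oracle $w^{\mathcal R}$ is a global minimizer of $\mathcal L_{\mathcal R}$. We measure the gap to the oracle by

$$\mathcal E(w)=\mathcal L_{\mathcal R}(w)-\min\mathcal L_{\mathcal R}.$$

Unlike parameter distance, this gap is unaffected by permuting neurons. In logistic regression it equals $\frac\lambda2\|w-w^{\mathcal R}\|^2$ plus the average KL divergence on $\mathcal R$ between the predictions of the oracle and those of $w$.

A *run* is a finite or infinite sequence with $w_0=w^{\mathcal D}$ and $w_{k+1}=w_k-\eta_k\nabla\mathcal L_{\rm DA}(w_k)$. The steps $\eta_k>0$ are arbitrary, subject to the usual sufficient decrease condition

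$$\mathcal L_{\rm DA}(w_{k+1})\le \mathcal L_{\rm DA}(w_k)-\tfrac{\eta_k}{2}\|\nabla\mathcal L_{\rm DA}(w_k)\|^2. \tag{2}$$

If the gradient is $K$-Lipschitz, every $\eta_k\le1/K$ qualifies. The elapsed time is $T_k=\sum_{j<k}\eta_j$.

We call DA **uniformly harmful** if $\mathcal E(w_k)>\mathcal E(w^{\mathcal D})$ for every run and every $k\ge1$. Its **gain** is

$$G=\mathcal E(w^{\mathcal D})-\inf_{\text{runs},\,k\ge0}\mathcal E(w_k).$$

Put $N=\ell_{\mathcal F}-\ell_{\mathcal R}$ and $\gamma'=p+\gamma(1-p)$. Since $\ell_{\mathcal D}=(1-p)\ell_{\mathcal R}+p\ell_{\mathcal F}$,

$$\mathcal L_{\mathcal R}=\mathcal L_{\mathcal D}-pN,\qquad 
\mathcal L_{\rm DA}=(1-\gamma)\mathcal L_{\mathcal D}+\gamma\Omega-\gamma'N. \tag{3}$$

For differentiable losses, let $g_i$, $g_{\mathcal F}$, $g_{\mathcal R}$ and $\bar g$ be the gradients of $\ell_i$, $\ell_{\mathcal F}$, $\ell_{\mathcal R}$ and $\ell_{\mathcal D}$ at $w^{\mathcal D}$. Put $u=g_{\mathcal F}-g_{\mathcal R}$. Stationarity gives $\bar g=-\lambda w^{\mathcal D}$, and therefore

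$$-\nabla\mathcal L_{\mathcal R}(w^{\mathcal D})=pu,\qquad 
v:=-\nabla\mathcal L_{\rm DA}(w^{\mathcal D})=(p+\gamma)g_{\mathcal F}-p\,g_{\mathcal R}=\gamma\bar g+\gamma'u. \tag{4}$$

So the gap decreases fastest along $u$, while DA sets off along $v$. If $\langle u,v\rangle>0$, every small enough first step satisfies (2) and lowers $\mathcal E$. Hence

$$\langle u,v\rangle>0\ \Longrightarrow\ G>0. \tag{5}$$

The converse is the difficult direction, because a run can turn around. The next lemma, proved in Appendix C, shows that it cannot turn before it has lowered its own objective by a definite amount.

**Lemma 1 (Straight Start).** *Suppose that $\nabla\mathcal L_{\rm DA}$ is $K$-Lipschitz on $B(w^{\mathcal D},\rho)$, where $0<\rho\le\|v\|/(2K)$. If $k\ge1$ and $\mathcal L_{\rm DA}(w^{\mathcal D})-\mathcal L_{\rm DA}(w_k)\le\rho\|v\|/4$, then $\|w_k-w^{\mathcal D}\|\le\rho$ and*

$$w_k-w^{\mathcal D}=T_k(v+e),\qquad \|e\|\le K\min\{\rho,\tfrac32T_k\|v\|\}.$$

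## 4 Random Forget Sets Defeat Early Stopping

In this section the dataset is arbitrary and fixed, and $\mathcal F$ is a uniformly random subset of size $m\le n/2$. For differentiable losses, let $\Sigma=\frac1n\sum_i(g_i-\bar g)(g_i-\bar g)^\top$. When $\bar g$ and $\Sigma$ are nonzero, define

$$m_*=\frac{\operatorname{tr}\Sigma}{\|\bar g\|^2},\qquad 
\nu=\frac{\bar g^\top\Sigma\bar g}{\|\bar g\|^2\operatorname{tr}\Sigma},\qquad 
\Gamma=\frac{\mathbb E\,G}{\mathbb E\,\mathcal E(w^{\mathcal D})}.$$

The number $\Gamma\in[0,1]$ is the share of the expected gap that DA can close with perfect hindsight. The number $\nu$ is at most $\|\Sigma\|/\operatorname{tr}\Sigma$, so it is small when the gradients vary in many directions.

### 4.1 Deep Networks: Half of the Time, Every Iterate Is Harmful

The Hessian of a network at a minimizer can be singular, and the minimizer need not be unique. We will need growth in only one quantity, the norm of the weights. For most weight decays this growth is automatic.

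**Lemma 2 (Radial Growth).** *Let $\ell_{\mathcal D}\ge0$ be any continuous function with $\ell_{\mathcal D}(0)\le\ell_0$, where $\ell_0>0$. Let $\lambda_0>0$ and $\zeta\in(0,1)$. For all $\lambda>\lambda_0$ outside a set of Lebesgue measure at most $\zeta\lambda_0$, every global minimizer $w^{\mathcal D}$ satisfies*

$$\mathcal L_{\mathcal D}(w)-\mathcal L_{\mathcal D}(w^{\mathcal D})\ge\frac\mu2\big(\|w^{\mathcal D}\|-\|w\|\big)_+^2\quad\text{for all }w,\qquad 
\mu=\frac{\zeta\lambda_0\|w^{\mathcal D}\|}{6\sqrt{2\ell_0/\lambda_0}}. \tag{6}$$

The proof is in Appendix D. We apply the lemma to losses $\ell_i=\ell(\cdot\,;z_i)$, with samples in a compact set $\mathcal Z$ and $\ell_0=\sup_z\ell(0;z)$. We consider two classes of models.

- **Smooth models.** The loss and its derivatives in $w$ up to order three are jointly continuous in $(w,z)$, and $\gamma>0$ is arbitrary. This covers networks of any depth with smooth activations and a smooth loss.
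- **ReLU networks.** Here $\ell(w;x,y)=\phi(yf(w,x))$, where $\phi$ is the logistic or exponential loss and $f$ is a bias-free feedforward ReLU network of any depth. We take $\gamma=1$. Gradients are computed by backpropagation with $\mathrm{ReLU}'(0)=0$. In place of (2), a run may use any steps $0<\eta_k\le1/\lambda$.

In both classes the radial derivatives $h_i=\frac{d}{ds}\ell_i(sw^{\mathcal D})\big|_{s=1}$ exist.

**Theorem 1 (Divergence in Deep Networks).** *Fix a model from either class, its ascent weight $\gamma$, and numbers $\lambda_0,b_0,\sigma_0>0$ and $\zeta\in(0,1)$. There is a constant $C$, independent of $n$, $m$ and the dataset, with the following property.*

*Take any dataset in $\mathcal Z$ and any $\lambda\in(\lambda_0,2\lambda_0]$ outside the exceptional set of Lemma 2. Suppose that $\|w^{\mathcal D}\|\ge b_0$ and that $h_1,\dots,h_n$ have empirical variance at least $\sigma_0^2$. Let $3\le m\le n/2$.*

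*(a) DA is uniformly harmful with probability at least $\frac12-C\frac{\log m}{\sqrt m}$.*

*(b) Let $1\le x\le\sqrt m/C$. With probability at least $1-2e^{-x^2}$, every iterate of every run with $T_k>Cx\sqrt m/n$ satisfies $\mathcal E(w_k)>\mathcal E(w^{\mathcal D})$.*

*(c) For smooth models, $\Pr(G>0)\ge\frac12-C/\sqrt m$, so the constant in (a) is exact. If also $m\ge C\log n$, then*

$$\Gamma\le\frac{\|\nabla^2\mathcal L_{\mathcal D}(w^{\mathcal D})\|}{\mu}\,\nu+\frac C{\sqrt m}.$$

*For two-layer ReLU networks, $C$ does not depend on the width.*

The proof is in Appendix E. The mechanism is visible in (4). For a random set $u$ is small, so DA starts by shrinking the weights. Shrinking helps when the forget samples pulled the norm up more than the average sample did, and this is asymptotically a fair coin flip. By (b), even a favourable flip helps only briefly. With a fixed learning rate, all iterates are harmful with probability tending to one as $m\to\infty$.

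### 4.2 Convex Models: The Noise Scale Limits How Much DA Can Forget

Theorem 1 concerns large forget sets. For convex losses we can say how large they must be, with no hidden dependence on the dimension.

Let $\tau$ bound the ratio of the fourth moment to the squared second moment, over $i\in\mathcal D$, for both $\|g_i-\bar g\|$ and $\langle g_i-\bar g,\bar g\rangle$. A quantity that vanishes identically imposes no constraint.

**Theorem 2 (Capacity of Descent-Ascent).** *Let each $\ell_i$ be convex with $\beta$-Lipschitz gradient, and suppose that $\bar g\ne0$ and $\Sigma\neq0$. For $1\le m\le n/2$ and $\gamma>0$, put*

$$\kappa=1+\frac\beta\lambda,\qquad A=1+\frac\tau m,\qquad 
\theta=\Big(1-p+\frac p\gamma\Big)^2\frac{m_*}{m}.$$

*For an absolute constant $C$,*

$$\frac{\min\{1,\theta+\nu\}}{C\kappa A}\ \le\ \Gamma\ \le\ C\kappa^3A\,\min\{1,\theta+\nu\}.$$

*Moreover, $\Gamma\ge\theta/(\kappa(1+\theta))$ whatever the value of $\tau$.*

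The proof is in Appendix H. Suppose that $\kappa$ and $A$ are bounded and $\nu\to0$. Then DA can close a non-vanishing share of the gap **if and only if**

$$m=O(m_*)\qquad\text{or}\qquad\gamma=O\big(\sqrt{m\,m_*}/n\big).$$

In the second case the ascent weight is so small that the term $\gamma\bar g$ in (4) no longer dominates the retain gradient. The first threshold measures correlation, because

$$\frac1{1+m_*}=\frac{n^{-2}\sum_{i,j}\langle g_i,g_j\rangle}{n^{-1}\sum_i\|g_i\|^2}.$$

For $\gamma=1$, then, DA fails once $m$ times the average pairwise gradient correlation is large.

Orthogonal gradients give $m_*=n-1$, and DA makes progress at every size. This is consistent with [11]. For logistic regression with the vectors $y_ix_i$ spread equally over $d\ge2$ standard basis vectors, symmetry gives $m_*=d-1$, $\nu=0$ and $\tau=1$. Hence $\Gamma=\Theta(\min\{1,d/m\})$ for fixed $\lambda$ and $\gamma=1$.

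Deletion requests need not be random, which leads to the next question.

*(I) For a given forget set, can one tell from the pretrained model whether any stopping time helps?*

## 5 Arbitrary Forget Sets: One Angle Decides

Assume that $u,v\ne0$, and put

$$c=\frac{\langle u,v\rangle}{\|u\|\|v\|},\qquad q=\frac p{p+\gamma}.$$

By (4),

$$c<0\iff\langle g_{\mathcal F}-g_{\mathcal R},\ g_{\mathcal F}-q\,g_{\mathcal R}\rangle<0. \tag{7}$$

Geometrically, $g_{\mathcal F}$ lies in the open ball that has the segment from $qg_{\mathcal R}$ to $g_{\mathcal R}$ as a diameter. We show that this ball answers (I), up to a margin.

### 5.1 Nonconvex Models: Harm Persists Along the Whole Run

Let

$$\omega=\max\{\mathcal L_{\rm DA}(w^{\mathcal D})-\mathcal L_{\rm DA}(w):\ \mathcal E(w)\le\mathcal E(w^{\mathcal D})\}.$$

This is the most that the DA objective can fall without making the model worse.

**Theorem 3 (Divergence Criterion).** *Let $\ell_{\mathcal F}$ and $\ell_{\mathcal R}$ be differentiable.*

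*(a) If $c>0$, then $G>0$.*

*(b) Let $\rho>0$ satisfy $\rho\ge4\omega/\|v\|$. Suppose that both losses have $\beta$-Lipschitz gradients on $B(w^{\mathcal D},\rho)$, and put $K=(1+\gamma)\beta+\lambda$. Then DA is uniformly harmful whenever*

$$c\le-2\rho\Big(\frac K{\|v\|}+\frac\beta{\|u\|}\Big).$$

The margin vanishes when a small fraction of the data is deleted. To state this, keep $\ell_{\mathcal F}$ and $\ell_{\mathcal R}$ fixed and let $p\to0$, for instance by replicating the retained samples.

**Corollary 1 (Sharp Threshold).** *Fix $\lambda$, $\gamma$ and twice continuously differentiable $\ell_{\mathcal F}$ and $\ell_{\mathcal R}$. Suppose that all oracles have the same forget loss, as they do when the oracle is unique up to symmetries of the network. If*

$$\langle\nabla\ell_{\mathcal F},\nabla\ell_{\mathcal R}\rangle>\|\nabla\ell_{\mathcal F}\|^2$$

*at every oracle, then DA is uniformly harmful for all small enough $p$. If the reverse strict inequality holds at every oracle, then $G>0$ for all small enough $p$.*

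Both results are proved in Appendix F.

### 5.2 Convex Models: The Angle Determines the Gain

Under convexity the margin can be computed without retraining. Only local smoothness is needed, so the exponential loss of [3] is covered on every dataset.

**Theorem 4 (Gain and Distance).** *Let $\ell_{\mathcal F}$ and $\ell_{\mathcal R}$ be convex and differentiable, with $\beta$-Lipschitz gradients on $B(w^{\mathcal D},5r)$, where $r=2p\|u\|/\lambda$. Put $\kappa=1+\beta/\lambda$ and $K=(1+\gamma)\beta+\lambda$, and suppose that*

$$\varepsilon:=\frac{10Kp\|u\|}{\lambda\|v\|}\le\frac12.$$

*(a) DA is uniformly harmful if $c\le-\varepsilon$. For every value of $c$,*

$$\frac{c_+^2}{\kappa}\le\frac{G}{\mathcal E(w^{\mathcal D})}\le4\kappa\,(c+\varepsilon)_+^2.$$

*(b) Let $c'$ be the cosine between $v$ and $w^{\mathcal R}-w^{\mathcal D}$. If $c'\le-\varepsilon$, then $\|w_k-w^{\mathcal R}\|>\|w^{\mathcal D}-w^{\mathcal R}\|$ for every run and every $k\ge1$. If $c'>0$, a small first step reduces the distance.*

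*(c) Every stationary point $w^{\rm DA}$ of $\mathcal L_{\rm DA}$ satisfies $\mathcal E(w^{\rm DA})>\mathcal E(w^{\mathcal D})$ and $\|w^{\rm DA}-w^{\mathcal R}\|\ge9\|w^{\mathcal D}-w^{\mathcal R}\|$.*

The proof is in Appendix G. For fixed smooth losses with $\nabla\ell_{\mathcal F}(w^{\mathcal R})\ne0$, we have $\varepsilon=O(p)$.

### 5.3 Orthogonal Blocks: The Ball Reduces to the Known Interval

Take $\gamma=1$ and the axis model of [3], in which axis $j$ carries $|\mathcal R_j|$ retained samples and $|\mathcal F_j|=\alpha_j|\mathcal R_j|$ forgotten ones. On that axis, the ratio of $g_{\mathcal F}$ to $g_{\mathcal R}$ is $\alpha_j|\mathcal R|/|\mathcal F|$. The one-dimensional case of (7) is therefore

$$\frac{|\mathcal F|^2}{|\mathcal R|(|\mathcal D|+|\mathcal F|)}<\alpha_j<\frac{|\mathcal F|}{|\mathcal R|}.$$

Up to endpoints, this is the range in the proof of [3, Lemma 3].

Since $\sum_j|\mathcal F_j|=|\mathcal F|$ and $\sum_j|\mathcal R_j|=|\mathcal R|$, the bound $\alpha_j\le|\mathcal F|/|\mathcal R|$ can hold on all axes only with equality. In that case $w^{\mathcal D}=w^{\mathcal R}$.

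Corollary 1 gives harm to the whole model in cases where $w^{\mathcal D}\neq w^{\mathcal R}$. Take $\lambda\ge1$ and two axes with retain shares $r_1>r_2>0$ and forget shares $r_1-h$ and $r_2+h$. The oracle solves $\lambda w_j=r_je^{-w_j}$, so $0<w_2<w_1<1$. At the oracle,

$$\langle\nabla\ell_{\mathcal F},\nabla\ell_{\mathcal R}\rangle-\|\nabla\ell_{\mathcal F}\|^2=h\lambda\,(w_1e^{-w_1}-w_2e^{-w_2})+O(h^2).$$

This is positive for small $h>0$. So a small request that slightly over-represents the minority axis makes DA uniformly harmful.

Finally, (7) and the AM–GM inequality force the cosine between $g_{\mathcal F}$ and $g_{\mathcal R}$ to exceed $2\sqrt q/(1+q)$. For the two-dimensional block of [3], with directions $(1,s)$ and $(s,1)$ and $0<s<1$, this cosine is $2s/(1+s^2)$. On that block a short DA step therefore helps whenever $s<\sqrt{|\mathcal F|/(|\mathcal D|+|\mathcal F|)}$.

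## 6 Conclusions

The divergence found in [3] does not depend on orthogonality, linearity or convexity, and early stopping does not prevent it. Its cause is the mean gradient $\bar g$, which the forget and retain sets share. Retraining responds only to the difference between their gradients, whereas ascent also pushes against the shared part. For random requests, the shared part dominates once the number of deleted samples exceeds the gradient noise scale.

## References

[1] Y. Cao and J. Yang. Towards making systems forget with machine unlearning. IEEE S&P, 2015.

[2] M. Kurmanji, P. Triantafillou, J. Hayes and E. Triantafillou. Towards unbounded machine unlearning. NeurIPS, 2023.

[3] I. Mavrothalassitis, P. Puigdemont, N. I. Levi and V. Cevher. Ascent fails to forget. NeurIPS, 2025. arXiv:2509.26427.

[4] X. Zhao, M. Mohammadi Amiri and M. Magdon-Ismail. Loss is not behavior: A unified output-space analysis of gradient-based machine unlearning. arXiv:2610.38784.

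[5] P. Dolgova and S. U. Stich. Forgetting has neighbors: Localized collateral forgetting in machine unlearning. arXiv:2605.31317.

[6] P. Dolgova, A. Sanyal and S. U. Stich. Do unlearning algorithms learn the right features? arXiv:2611.06681.

[7] J. Chen, X. Niu, R. H. L. Sim, Z. Liu, N. F. Chen and B. K. H. Low. How hard can it be? Hardness-aware multi-objective unlearning. arXiv:2606.02119.

[8] W.-K. Chang and R. Khanna. Why some models resist unlearning: A linear stability perspective. arXiv:2602.02986.

[9] J. Yu et al. On the impossibility of retrain equivalence in machine unlearning. arXiv:2510.16629.

[10] L. Radić, V. Singhal and A. Sanyal. Why forget-only unlearning needs memorization. arXiv:2610.10519.

[11] O. Melamed, G. Yehudai and G. Vardi. Provable unlearning with gradient ascent on two-layer ReLU neural networks. arXiv:2510.14844.

[12] M. Van Waerebeke, M. Lorenzi, K. Scaman, E. M. El Mhamdi and G. Neglia. Variance-reduced $(\varepsilon,\delta)$-unlearning using forget set gradients. arXiv:2602.14938.

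[13] S. McCandlish, J. Kaplan, D. Amodei and the OpenAI Dota Team. An empirical model of large-batch training. arXiv:1812.06162.

[14] D. Yin et al. Gradient diversity: A key ingredient for scalable distributed learning. AISTATS, 2018.

[15] M. Struwe. The existence of surfaces of constant mean curvature with free boundaries. Acta Mathematica 160, 1988.

[16] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA 58, 1963.

[17] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[18] T. Höglund. Sampling from a finite population: A remainder term estimate. Scandinavian Journal of Statistics 5, 1978.

[19] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning 18, 1995.

[20] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

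## A Limitations

We assume that pretraining reaches a global minimizer, and that DA uses full gradients with a fixed ascent weight. Momentum, adaptive optimizers and a later phase of pure fine-tuning are not covered.

Except for two-layer ReLU networks, the constant in Theorem 1 depends on the size of the architecture. For ReLU networks we prove only the lower bound on the probability of harm, and only for $\gamma=1$. The powers of $\kappa$ in Theorems 2 and 4 are not claimed to be optimal.

## B Discussion

**Q: Can the margin in Theorems 3 and 4 be dropped?**

**A:** No. Take $d=2$ and $\lambda=1/20$. Let $\mathcal L_{\mathcal R}$ be quadratic with Hessian $\operatorname{diag}(1,1/10)$, and let $\ell_{\mathcal F}$ be convex and affine on a large ball. Choose the linear terms so that $pu=(1,1)$ and $\gamma g_{\mathcal F}=(-3,0)$. Then $v=(-2,1)$, so $c<0$. Yet small steps converge to the point where $\nabla\mathcal L_{\mathcal R}=(-3,0)$. The gap there is $9/2$, compared with $11/2$ at the start.

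**Q: Is the variance condition in Theorem 1(a) needed?**

**A:** Yes. If all the $h_i$ are equal in a smooth model, then $\langle u,\bar g\rangle=0$ for every forget set. Hence $\langle u,v\rangle=\gamma'\|u\|^2$, and a small step helps whenever $u\neq0$.

**Q: Does the normalization of the objectives matter?**

**A:** Yes. As in [3], retraining here averages the loss over $\mathcal R$ and keeps the same weight decay. If the retain loss is divided by $n$ instead, as in [4], both initial directions are parallel to $g_{\mathcal F}$, and a small first step helps unless $g_{\mathcal F}=0$. Within (1), one gets the same effect by ascending on $\ell_{\mathcal F}+\Omega$, since the initial direction is then $\gamma'u$.

## C Proof of Lemma 1

Let $s_j=\sum_{i<j}\eta_i\|\nabla\mathcal L_{\rm DA}(w_i)\|$ be the path length. If $s_i\le\rho$, then $-\nabla\mathcal L_{\rm DA}(w_i)$ is within $Ks_i\le\|v\|/2$ of $v$. Its norm therefore lies between $\frac12\|v\|$ and $\frac32\|v\|$.

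Suppose that $s_k>\rho$, and let $j\le k$ be the first index with $s_j>\rho$. By (2),

$$\mathcal L_{\rm DA}(w_0)-\mathcal L_{\rm DA}(w_k)\ge\frac12\sum_{i<j}\eta_i\|\nabla\mathcal L_{\rm DA}(w_i)\|^2\ge\frac{\|v\|s_j}4>\frac{\rho\|v\|}4.$$

This contradicts the hypothesis. So $s_k\le\rho$, and then also $s_k\le\frac32T_k\|v\|$. The vector $(w_k-w_0)/T_k$ is an average of vectors within $Ks_k$ of $v$, which gives the bound on $e$. ∎

## D Proof of Lemma 2

Let $V(\lambda)=\min_w\{\ell_{\mathcal D}(w)+\frac\lambda2\|w\|^2\}$, and let $b(\lambda)$ be the largest norm of a minimizer. Comparison with $w=0$ gives $b(\lambda)\le\bar b:=\sqrt{2\ell_0/\lambda_0}$ for $\lambda\ge\lambda_0$.

The function $V$ is concave, and $\frac12\|w\|^2$ is a supergradient of $V$ at $\lambda$ for each minimizer $w$. Hence, for $\lambda<\lambda'$, every minimizer at $\lambda$ has norm at least $b(\lambda')$, and

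$$V(\lambda')-V(\lambda)=\frac12\int_\lambda^{\lambda'}b(s)^2\,ds.$$

**The exceptional set.** Put $M=2\bar b/(\zeta\lambda_0)$. Let $O$ be the union of all intervals $(s,s')$ with $s>\lambda_0$ and $b(s)-b(s')>M(s'-s)$.

A compact subset of $O$ is covered by finitely many of these intervals, and a minimal such cover splits into two families of disjoint intervals. Within each family the drops of the monotone function $b$ sum to at most $\bar b$. So $O$ has measure at most $2\bar b/M=\zeta\lambda_0$.

**Growth.** Let $\lambda>\lambda_0$ lie outside $O$. Then

$$b(\lambda')\ge b(\lambda)-M(\lambda'-\lambda)\quad\text{for all }\lambda'>\lambda.$$

Indeed, a violation would persist after moving the left endpoint slightly below $\lambda$, which would put $\lambda$ in $O$. Letting $\lambda'\downarrow\lambda$ shows that every minimizer at $\lambda$ has norm $b:=b(\lambda)$.

Inequality (6) is trivial when $\|w\|\ge b$. Otherwise write $\|w\|=b-x$ with $0<x\le b$, and put $\lambda'=\lambda+x/M$. Since $\mathcal L_{\mathcal D}(w)+\frac{\lambda'-\lambda}2\|w\|^2\ge V(\lambda')$,

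$$\mathcal L_{\mathcal D}(w)-V(\lambda)\ge\frac1{2M}\int_0^x\big[(b-y)^2-(b-x)^2\big]\,dy.$$

The integrand is at least $(x-y)(b-y)\ge b(x-y)^2/x$. The right side is therefore at least $bx^2/(6M)=\mu x^2/2$. ∎

## E Proof of Theorem 1

From here on, $\Delta$ denotes the change of a function between $w^{\mathcal D}$ and the point under discussion. In this appendix $C$ may change from line to line, and depends only on the quantities fixed in the theorem. By enlarging $C$, we may assume that $m$ exceeds any such constant.

### E.1 Sampling facts

For vectors $a_1,\dots,a_n$ with mean $\bar a$ and empirical covariance $S$, the difference between their averages on $\mathcal F$ and on $\mathcal R$ is

$$D_a=\frac1{m(1-p)}\sum_{i\in\mathcal F}(a_i-\bar a).$$

We use four standard facts.

- **(F1)** $D_a$ has mean zero and covariance $S/\tilde m$, where $\tilde m=m(1-p)(n-1)/n\in[m/4,m]$.
- **(F2)** The expectation of a convex function of $\sum_{i\in\mathcal F}a_i$ is at most its value for $m$ draws with replacement ([16, Theorem 4], [17, Proposition A.1.9]).
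- **(F3)** For scalars, the distribution function of the standardized $D_a$ differs from the standard normal one by at most an absolute constant times $S^{-3/2}\,\frac1n\sum_i|a_i-\bar a|^3/\sqrt{m(1-p)}$ [18].
- **(F4)** Suppose that a uniformly bounded function class has $L^2(Q)$ covering numbers at most $(C/\epsilon)^C$ for all probability measures $Q$ and all $\epsilon\in(0,1)$. Then its Rademacher complexity and its expected uniform deviation on $m$ independent samples are $O(m^{-1/2})$. Bounded VC-subgraph classes have such covering numbers [17, Sections 2.6 and 2.14], and semialgebraic families are VC-subgraph [19].

### E.2 The two sets are uniformly close

Since $p\le\frac12$, we have $\mathcal L_{\mathcal R}(w^{\mathcal D})\le2\mathcal L_{\mathcal D}(w^{\mathcal D})\le2\ell_0$. So the ball $B=B(0,1+2\sqrt{\ell_0/\lambda_0})$ contains every $w$ with $\mathcal E(w)\le\mathcal E(w^{\mathcal D})$. It also contains $B(w^{\mathcal D},1)$.

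Put $\psi(s)=N(sw^{\mathcal D})$. Let $\delta$ be the largest of

$$\sup_B\|\nabla N\|,\qquad \sup_{[0,1]}|\psi'|,\qquad \sup_{[0,1]}|\psi''|$$

and, for smooth models, $\sup_B\|\nabla^2N\|$.

The function $N$ is $\delta$-Lipschitz on $B$. For ReLU networks this holds because $N$ is locally Lipschitz and backpropagation returns its gradient almost everywhere. Indeed, on the set of weights with a given activation pattern, $N$ agrees with a smooth function whose gradient is the backpropagated one.

**Lemma 3 (Uniform Deviation).** *For $x\ge1$, $\Pr(\delta>Cx/\sqrt m)\le2e^{-x^2}$.*

*Proof.* We have $\delta\le CZ$, where $Z$ is the supremum of the absolute difference between averages on $\mathcal F$ and on $\mathcal D$ over a uniformly bounded class of functions of $z$. The class consists of the coordinates of the relevant derivatives of $\ell(w;z)$ for $w\in B$, and of $\ell(sw^{\mathcal D};z)$ for $s\in[0,1]$.

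For smooth models these functions are uniformly Lipschitz in $w$ or $s$, so (F4) applies.

For a ReLU network of depth $L$, the function $\ell(sw^{\mathcal D};z)=\phi(s^Lyf(w^{\mathcal D},x))$ is smooth in $s$, so the same argument handles the radial derivatives. A gradient coordinate is the product of $\phi'(yf(w,x))$ and $y\,\partial_jf(w,x)$. The first factor is bounded and Lipschitz in $w$, and the second is bounded and semialgebraic. Products of bounded classes preserve polynomial covering numbers, so (F4) applies again.

For two layers there is a bound free of the width. Write $f(w,x)=\sum_jo_j\langle a_j,x\rangle_+$. In place of the gradient coordinates, use the functions

$$y\,\phi'(yf(w,x))\cdot\mathbf 1\{\langle a,x\rangle>0\}\langle a',x\rangle,\qquad w\in B,\quad a\text{ arbitrary},\quad \|a'\|=1.$$

The gradients of $N$ in $a_j$ and in $o_j$ have norms at most $2|o_j|Z$ and $2\|a_j\|Z$. Hence $\|\nabla N\|\le2\|w\|Z$. Each $f(w,\cdot)$ lies in $\frac12\|w\|^2$ times the absolutely convex hull of the unit-norm neurons. By (F4) and the contraction inequality [20, Theorem 4.12], both factors in the display have Rademacher complexity at most $C/\sqrt m$, uniformly in the width. So does their product, by contraction and the identity $4\alpha\alpha'=(\alpha+\alpha')^2-(\alpha-\alpha')^2$.

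In every case, sampling with replacement gives $\mathbb EZ\le C/\sqrt m$. The bounded differences inequality then gives $\mathbb Ee^{tZ}\le\exp(Ct/\sqrt m+Ct^2/m)$ for $t\ge0$. Since $e^{tZ}$ is a convex function of the vector of sample counts, (F2) transfers this bound to $\mathcal F$. Markov's inequality finishes the proof. ∎

### E.3 A harmless iterate is nearly a rescaling

We claim that there is a constant $\delta_0\in(0,1)$ with the following property. If $\delta\le\delta_0$, $k\ge1$ and $\mathcal E(w_k)\le\mathcal E(w^{\mathcal D})$, then

$$w_k=(1-t)w^{\mathcal D}+e,\qquad \|e\|\le Ct\delta,\qquad \frac{\min\{T_k,1\}}C\le t\le1. \tag{8}$$

**ReLU networks.** With $\gamma=1$, identity (3) gives $w_{k+1}=(1-\eta_k\lambda)w_k+\eta_k\nabla N(w_k)$. Put $t_k=1-\prod_{j<k}(1-\eta_j\lambda)$, so that $t_{k+1}=(1-\eta_k\lambda)t_k+\eta_k\lambda$. If $\delta\le\lambda$, induction shows that $w_k\in B$ and

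$$\|w_k-(1-t_k)w^{\mathcal D}\|\le t_k\delta/\lambda.$$

Also $1-e^{-\lambda T_k}\le t_k\le1$. This proves (8).

**Smooth models.** By (3) and the global minimality of $w^{\mathcal D}$,

$$0\le\Delta\mathcal L_{\mathcal D}\le p\,\Delta N\le\delta\|w_k-w^{\mathcal D}\|\le C\delta. \tag{9}$$

By (6), $\|w_k\|\ge\|w^{\mathcal D}\|-C\sqrt\delta$, so $-\Delta\Omega\le C\sqrt\delta$. The second identity in (3) now gives $-\Delta\mathcal L_{\rm DA}\le C_1\sqrt\delta$ for a constant $C_1>0$.

We have $v=-\gamma\lambda w^{\mathcal D}+\gamma'u$ and $\|u\|\le\delta$. For small $\delta_0$, this gives $\gamma\lambda b_0/2\le\|v\|\le C$. The Hessian of $\mathcal L_{\rm DA}$ is bounded on $B$ by a constant $K$. For small $\delta_0$, the radius $\rho=8C_1\sqrt{\delta_0}/(\gamma\lambda b_0)$ is at most $\min\{1,\|v\|/(2K)\}$, so Lemma 1 applies.

The lemma gives $T_k\|v\|/2\le\|w_k-w^{\mathcal D}\|\le\rho$. With $t=\gamma\lambda T_k$, we obtain

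$$t\le C\sqrt{\delta_0},\qquad w_k=(1-t)w^{\mathcal D}+e,\qquad\|e\|\le Ct(\delta+t).$$

For small $\delta_0$ it follows that $t\le1$ and $\|w^{\mathcal D}\|-\|w_k\|\ge tb_0/2$. Then (6) and (9) give $\mu b_0^2t^2/8\le C\delta t$. Hence $t\le C\delta$, which proves (8).

### E.4 Conclusion of the proof

Let $J=\psi'(1)$, which equals $D_h$ in the notation of E.1. Suppose that $\delta\le\delta_0$, and take any iterate with $k\ge1$ and $\mathcal E(w_k)\le\mathcal E(w^{\mathcal D})$. By (8),

$$\|w^{\mathcal D}\|-\|w_k\|\ge t(\|w^{\mathcal D}\|-C\delta)$$

and

$$\Delta N\le\psi(1-t)-\psi(1)+\delta\|e\|\le-tJ+\tfrac12\delta t^2+Ct\delta^2.$$

Combining these with (3) and (6), and decreasing $\delta_0$ if necessary, we get

$$0\ge\Delta\mathcal L_{\mathcal R}\ge\frac{t^2}2\big(\mu\|w^{\mathcal D}\|^2-C\delta\big)+pt\,(J-C\delta^2), \tag{10}$$

where the first bracket is at least $\mu b_0^2/2$.

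**Part (a).** If $\delta\le\delta_0$ and $J\ge C\delta^2$, the right side of (10) is positive. No such iterate can then exist, so DA is uniformly harmful.

By Lemma 3, $\delta^2\le C\log m/m$ with probability at least $1-2/m$. By (F1), $J$ has standard deviation at least $\sigma_0/\sqrt m$. The $h_i$ are bounded, so (F3) gives, for any fixed $C'$,

$$\Pr\Big(J\ge C'\frac{\log m}m\Big)\ge\frac12-C\frac{\log m}{\sqrt m}.$$

A union bound proves (a).

**Part (b).** Since $|J|\le\delta$, inequality (10) forces $t\le Cp\delta$. By (8), and with $\delta_0$ small, this gives $T_k\le Cp\delta$. For $x$ in the stated range, Lemma 3 gives $\delta\le Cx/\sqrt m\le\delta_0$ with the required probability. Since $p/\sqrt m=\sqrt m/n$, this proves (b).

For two-layer ReLU networks, $|f(w,x)|\le\frac12\|w\|^2\|x\|$. Thus none of the constants used in (a) and (b) depends on the width.

**Part (c).** For smooth models $J=\langle u,w^{\mathcal D}\rangle$, so $\langle u,v\rangle=-\gamma\lambda J+\gamma'\|u\|^2$. By (5), $J<0$ implies $G>0$. The first claim now follows from (F3).

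On the event $\delta\le\delta_0$, minimizing the right side of (10) over $t$ gives

$$G\le\frac{p^2J^2}{2\mu\|w^{\mathcal D}\|^2}+Cp^2\delta^3.$$

The complementary event has probability at most $2e^{-m/C}$, and $G\le2\ell_0$ always. When $m\ge C\log n$, this event contributes at most $Cn^{-2}\le Cp^2m^{-3/2}$ to $\mathbb EG$.

Let $H=\|\nabla^2\mathcal L_{\mathcal D}(w^{\mathcal D})\|$. We have $H\le C$, and (6) gives $H\ge\mu$. If $\delta\le\delta_0$, the Hessian of $\mathcal L_{\mathcal R}$ has norm at most $H+C\delta$ on the segment from $w^{\mathcal D}$ to $w^{\mathcal D}+pu/H$. Evaluating $\mathcal L_{\mathcal R}$ at the end of this segment gives

$$\mathcal E(w^{\mathcal D})\ge\frac{p^2\|u\|^2}{2H}-Cp^2\delta^3.$$

After enlarging $C$, this also holds when $\delta>\delta_0$, because the right side is then negative.

Put $\sigma^2=\mathbb E\|u\|^2$. By (F1), $\mathbb EJ^2/\|w^{\mathcal D}\|^2=\nu\sigma^2$ and $\sigma^2\ge1/(Cm)$. By Lemma 3, $\mathbb E\delta^3\le Cm^{-3/2}$. Therefore

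$$\Gamma\le\frac{\nu\sigma^2/(2\mu)+Cm^{-3/2}}{\sigma^2/(2H)-Cm^{-3/2}}\le\frac H\mu\,\nu+\frac C{\sqrt m}.\qquad∎$$

## F Proofs of Theorem 3 and Corollary 1

**Theorem 3.** Part (a) is (5).

For (b), the hypothesis and $c\ge-1$ give $\rho\le\|v\|/(2K)$. Suppose that $\mathcal E(w_k)\le\mathcal E(w^{\mathcal D})$ for some $k\ge1$. Then $-\Delta\mathcal L_{\rm DA}\le\omega\le\rho\|v\|/4$. By Lemma 1, the displacement $z=w_k-w^{\mathcal D}$ satisfies

$$z=T_k(v+e),\qquad\|e\|\le K\rho,\qquad\|z\|\le\min\{\rho,\tfrac32T_k\|v\|\}.$$

The gradient of $N$ is $2\beta$-Lipschitz on the ball, so

$$\Delta N\le\langle u,z\rangle+\beta\|z\|^2\le T_k\|u\|\|v\|\Big(c+\frac{K\rho}{\|v\|}+\frac{3\beta\rho}{2\|u\|}\Big)<0.$$

Global minimality gives $\Delta\mathcal L_{\mathcal D}\ge0$. Hence $\Delta\mathcal L_{\mathcal R}=\Delta\mathcal L_{\mathcal D}-p\,\Delta N>0$, a contradiction. ∎

**Corollary 1.** Take any sequence $p_j\to0$ with pretrained models $w_j^{\mathcal D}$. It suffices to show that the conclusion holds eventually along a subsequence.

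The models are bounded, since $\Omega(w^{\mathcal D}_j)\le\ell_{\mathcal R}(0)+\ell_{\mathcal F}(0)$. For a fixed oracle $w^{\mathcal R}$, identity (3) gives

$$\mathcal E(w_j^{\mathcal D})\le p_j\big(N(w_j^{\mathcal D})-N(w^{\mathcal R})\big)\to0.$$

So a subsequence converges to an oracle. With gradients evaluated at that oracle, $u\to\nabla\ell_{\mathcal F}-\nabla\ell_{\mathcal R}$ and $v\to\gamma\nabla\ell_{\mathcal F}$. The inner product of these limits is nonzero by hypothesis. Both limits are therefore nonzero, and $c$ tends to a nonzero number with the sign of $\|\nabla\ell_{\mathcal F}\|^2-\langle\nabla\ell_{\mathcal F},\nabla\ell_{\mathcal R}\rangle$.

If this sign is positive, Theorem 3(a) applies.

If it is negative, consider points attaining $\omega$. They have $\mathcal E\to0$, so they are bounded and their limit points are oracles. The function $\mathcal L_{\rm DA}$ does not depend on $p$ and is constant on the set of oracles, so $\omega\to0$. Theorem 3(b) then applies for large $j$, with $\rho=\max\{4\omega/\|v\|,1/j\}$ and a fixed $\beta$. ∎

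## G Proof of Theorem 4

Write $z=w-w^{\mathcal D}$. Strong convexity and (4) give

$$\Delta\mathcal L_{\mathcal R}\ge-p\langle u,z\rangle+\tfrac\lambda2\|z\|^2, \tag{11}$$

and also $\|w^{\mathcal R}-w^{\mathcal D}\|\le p\|u\|/\lambda=r/2$. For $\|z\|\le5r$, smoothness gives

$$\Delta\mathcal L_{\mathcal R}\le-p\langle u,z\rangle+\tfrac{\kappa\lambda}2\|z\|^2. \tag{12}$$

Minimizing the two right sides yields

$$\frac{p^2\|u\|^2}{2\kappa\lambda}\le\mathcal E(w^{\mathcal D})\le\frac{p^2\|u\|^2}{2\lambda}. \tag{13}$$

Any point with $\|z\|>r$ is strictly worse than $w^{\mathcal D}$, both in $\mathcal E$ and in distance to $w^{\mathcal R}$.

Now consider an iterate with $k\ge1$ and $\|z\|\le r$. Since $5Kr=\varepsilon\|v\|\le\|v\|/2$,

$$-\Delta\mathcal L_{\rm DA}\le r\|v\|+\tfrac12Kr^2\le\tfrac54r\|v\|.$$

Lemma 1 with $\rho=5r$ gives $z=T_k(v+e)$ with $\|e\|\le\varepsilon\|v\|$. In particular $\|z\|\ge T_k\|v\|/2>0$. For every unit vector $a$, it follows that

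$$\langle a,z\rangle\le2\|z\|\Big(\frac{\langle a,v\rangle}{\|v\|}+\varepsilon\Big)_+. \tag{14}$$

**Part (a).** Insert (14), with $a=u/\|u\|$, into (11). If $c\le-\varepsilon$, then $\Delta\mathcal L_{\mathcal R}\ge\frac\lambda2\|z\|^2>0$. For general $c$, minimizing over $\|z\|$ gives

$$G\le\frac{2p^2\|u\|^2}{\lambda}(c+\varepsilon)_+^2. \tag{15}$$

Together with (13), this is the upper bound.

If $c>0$, take one step of length $p\|u\|c/(\kappa\lambda)\le r$ along $v$. Its step size is at most $r/\|v\|\le1/K$, so it satisfies (2). By (12) it gains at least $p^2\|u\|^2c^2/(2\kappa\lambda)$. Together with (13), this is the lower bound.

**Part (b).** If $c'\le-\varepsilon$, then (14) gives $\langle w^{\mathcal R}-w^{\mathcal D},z\rangle\le0$. Since $z\ne0$, the distance to $w^{\mathcal R}$ strictly increases. If $c'>0$, the derivative of that distance along $v$ is negative.

**Part (c).** On $B(w^{\mathcal D},5r)$ the gradient of $\mathcal L_{\rm DA}$ has norm at least $\|v\|/2$. A stationary point therefore has $\|z\|>5r$, and so is worse than $w^{\mathcal D}$ in $\mathcal E$. Its distance to $w^{\mathcal R}$ is at least $5r-r/2\ge9\|w^{\mathcal D}-w^{\mathcal R}\|$. ∎

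## H Proof of Theorem 2

Define

$$\sigma^2=\mathbb E\|u\|^2,\qquad Y=\frac{\langle u,\bar g\rangle}{\|\bar g\|},\qquad X=\frac{\gamma'\|u\|}{\gamma\|\bar g\|},\qquad\tilde\theta=\mathbb EX^2.$$

By (F1), we have $\mathbb Eu=0$, $\sigma^2=\operatorname{tr}\Sigma/\tilde m$, $\mathbb EY^2=\nu\sigma^2$ and $\theta\le\tilde\theta\le4\theta$.

A sum of $m$ independent copies of a centred vector $\xi$ has fourth moment at most $m\,\mathbb E\|\xi\|^4+3m^2(\mathbb E\|\xi\|^2)^2$. By (F2) and $p\le\frac12$, this gives

$$\mathbb E\|u\|^4\le48A\sigma^4,\qquad\mathbb EY^4\le48A\nu^2\sigma^4. \tag{16}$$

Smoothness is global here, so (11)–(13) hold for every forget set and every $z$, with no condition on $\varepsilon$.

**Upper bound.** We show that every forget set satisfies

$$G\le\frac{2p^2}\lambda\big(2|Y|+22\kappa X\|u\|\big)^2. \tag{17}$$

If $u=0$ or $X>1/(40\kappa)$, this follows from $G\le\mathcal E(w^{\mathcal D})$ and (13).

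Otherwise (4) gives $\|v\|\ge\gamma\|\bar g\|/2$. We also have $K\le(1+\gamma)\kappa\lambda$, and $(1+\gamma)p\le\gamma'$ because $p\le\frac12$. Hence $\varepsilon\le20\kappa X\le\frac12$. Moreover,

$$c=\frac{\gamma\|\bar g\|Y+\gamma'\|u\|^2}{\|u\|\|v\|}\le\frac{2|Y|}{\|u\|}+2X.$$

So (15) applies and yields (17).

By (16), $\mathbb E[X^2\|u\|^2]\le48A\tilde\theta\sigma^2$. Take expectations in (17) and divide by $\mathbb E\,\mathcal E(w^{\mathcal D})\ge p^2\sigma^2/(2\kappa\lambda)$. This gives

$$\Gamma\le C\kappa(\nu+\kappa^2A\theta).$$

Since also $\Gamma\le1$, the upper bound follows.

**Lower bound.** The function $-\gamma\ell_{\mathcal F}$ is concave and $\nabla\mathcal L_{\mathcal R}$ is $\kappa\lambda$-Lipschitz. So every step $0<\eta\le1/(\kappa\lambda)$ satisfies (2). By (12) and $G\ge0$,

$$G\ge\eta p\langle u,v\rangle_+-\tfrac12\kappa\lambda\eta^2\|v\|^2.$$

Let $M>0$ satisfy $M\le\mathbb E\langle u,v\rangle_+$ and $pM\le\mathbb E\|v\|^2$. Choose $\eta=pM/(\kappa\lambda\,\mathbb E\|v\|^2)$, take expectations and use (13). We obtain

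$$\Gamma\ge\frac{M^2}{\kappa\sigma^2\,\mathbb E\|v\|^2},\qquad\text{where}\quad\mathbb E\|v\|^2=\gamma^2\|\bar g\|^2+\gamma'^2\sigma^2=\gamma^2\|\bar g\|^2(1+\tilde\theta).$$

First take $M=\mathbb E\langle u,v\rangle=\gamma'\sigma^2$. This is allowed because $p\le\gamma'$, and it gives

$$\Gamma\ge\frac{\tilde\theta}{\kappa(1+\tilde\theta)}\ge\frac{\theta}{\kappa(1+\theta)}.$$

Next, if $\nu>0$, take $M=\gamma\|\bar g\|\,\mathbb EY_+$. This is allowed because $\langle u,v\rangle\ge\gamma\|\bar g\|Y$ and $pM\le\gamma'\sigma\cdot\gamma\|\bar g\|\le\mathbb E\|v\|^2$. Hölder's inequality and (16) give

$$\mathbb EY_+=\tfrac12\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{2(\mathbb EY^4)^{1/2}}\ge\sigma\sqrt{\frac{\nu}{192A}}.$$

Hence $\Gamma\ge\nu/(192A\kappa(1+\tilde\theta))$, which is trivially true for $\nu=0$ as well.

If $\tilde\theta\ge1$, the first bound gives $\Gamma\ge1/(2\kappa)$. If $\tilde\theta<1$, the two bounds together give $\Gamma\ge(\theta+\nu)/(768A\kappa)$. ∎
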